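\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Fav}{\mathcal{K}_s}

\begin{document}

\title{THE ASYMPTOTIC RESOLUTION LIMIT OF UNFOLDING\\ WITH A GAUSSIAN CALORIMETRIC RESPONSE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A calorimeter smears a true energy $x\geq0$ by a Gaussian whose width $\sigma(x)$ grows with $x$. We study how accurately this can be undone. Let $\sigma$ be known, positive, continuous, nondecreasing and unbounded, with $\sigma'(x_0)>0$, and let the unknown density satisfy $|f^{(s)}|\leq B$ near $x_0>0$. We construct a linear estimator of $f(x_0)$ from $n$ events whose mean absolute error is at most
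\[
(1+o(1))\,\Fav B\,\omega^{-s},\qquad
\omega=\frac{2\log n}{\pi}\,\frac{\sigma(x_0)\,\sigma'(x_0)}{\sqrt{\sigma(x_0)^4-\sigma(0)^4}},
\]
where $\Fav$ is Favard's constant. This rate is the square of the classical rate of Gaussian deconvolution. If $\sigma$ is differentiable for $x>0$ and the inverse function of $\sigma^2$ extends holomorphically to the right half-plane, then no estimator does better, even in the constant. This condition holds for the usual calorimeter parametrizations whose stochastic term is not too small. For locally analytic $f$ and locally $C^2$ width, the error falls as a power of $n$, which is impossible where $\sigma$ is locally constant. Systematic errors are also treated. On a bounded energy range, under the same holomorphy condition, we find the exact exponential decay rate of the singular values, and hence the number of modes restored by L\'aszl\'o's linear iteration.
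\end{abstract}

\section{Introduction}

A detector with response function $\rho$ turns a probability density function (\textit{pdf}) $f$ into the folded pdf $Af(y)=\int\rho(y|x)f(x)\dd x$. Unfolding is the recovery of $f$ from a noisy measurement of $Af$.

L\'aszl\'o \cite{laszlo} proved that a preconditioned linear iteration recovers $f$, up to its component in the kernel of $A$, for a broad class of responses. He also gave formulae for the approximation, statistical and systematic errors at a finite order. The method is meant for foldings which are not convolutions, and its test case is a calorimeter: $\rho(\cdot|x)$ is Gaussian with mean $x\geq0$ and standard deviation
\begin{equation}\label{calo}
\sigma(x)=a+\sqrt{bx}+cx.
\end{equation}
The error formulae do not tell how small the total error can be made, by that method or any other. We answer this question asymptotically. There are three groups of related results.
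\begin{enumerate}[(i)]
\item For constant $\sigma$ on the real line, the best rate for a pdf with $s$ derivatives is $(\log n)^{-s/2}$ \cite{carroll,fan}. For pdfs analytic in a strip it is still slower than every power of $n$ \cite{butucea}. Compact support improves the logarithmic rate \cite{meister}. All of this rests on the convolution theorem.
\item The closest work is that of Belomestny and Schoenmakers \cite{bs}. They treat normal mixtures whose mean is proportional to the variance, so that the data determine a Laplace transform of $f$. They obtain rates $(\log n)^{-\beta}$, and power rates, on classes defined by the decay of the Mellin transform, without sharp constants. The resolution of Laplace inversion itself was studied in \cite{mcwhirter,bertero}. A response such as \eqref{calo} does not have this structure.
\item The heat equation has been used to study the identifiability of Gaussian location--scale mixtures \cite{le,nguyen}. Our question is the quantitative one.
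\end{enumerate}

Suppose that $n$ events are measured with a systematic $L^1$ error at most $\varepsilon$, and put $\Delta=\max(n^{-1/2},\varepsilon)$ and $L=\log(1/\Delta)$. For the nondecreasing widths of Definition~\ref{admissible} we introduce an explicit coordinate $Z(x)$, in which the data resolve frequencies up to $L$. We prove the following as $\Delta\to0$.
\begin{enumerate}[(i)]
\item If $\sigma'(x_0)>0$ exists, a linear method attains the error $(1+o(1))\Fav B\,(LZ'(x_0))^{-s}$ over all pdfs with $|f^{(s)}|\leq B$ near $x_0$ (Theorem~\ref{total}).
\item On the half-line this is the exact minimax risk for every width which is calorimetric in the sense of Definition~\ref{calorimetric}, including the example of \cite{laszlo}. For the other widths, the order $L^{-s}$ cannot be improved uniformly on an interval (Theorem~\ref{optimal}).
\item If in addition to $\sigma'(x_0)>0$ the width is $C^2$ and $f$ is analytic near $x_0$, the error is a power of $\Delta$ (Theorem~\ref{total}). Both this rate and the rate $L^{-s}$ fail where $\sigma$ is constant (Theorem~\ref{flat}).
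\item On a bounded range, a calorimetric folding has $(1+o(1))\Lambda L/\pi$ singular values above $e^{-L}$, where $\Lambda$ is a ratio of elliptic integrals depending only on $\sigma_{\max}/\sigma_{\min}$ (Theorem~\ref{weyl}).
\end{enumerate}
Neither $Z$ nor $\Lambda$ changes when $\sigma$ is multiplied by a constant. To leading order, the resolution is therefore set by the relative variation of the width, and its overall size plays no role.

The idea is to locate a contribution to the spectrum by its variance. The transposed folding of a test function is a solution of the heat equation, evaluated on the curve $t=\sigma(x)^2$. We prescribe this solution on the line $x=x_0$ to be a pulse of duration $1/L$. Such a pulse varies in space only on the scale $L^{-1/2}$, while the curve passes through it within a distance of order $1/L$. The curve therefore sees the pulse almost undistorted. The sideways power series which we use is classical \cite{widder}, as is the use of conformal maps in the approximation of analytic functions \cite{widom}.

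Section~\ref{setting} sets up the problem. Section~\ref{method} constructs the method and bounds its errors, and Section~\ref{lower} proves the lower bounds. Section~\ref{bounded} treats singular values, Section~\ref{example} evaluates the results for \eqref{calo}, and Section~\ref{end} concludes.

\section{Mathematical properties of the Gaussian folding}\label{setting}

We write $p_t(y)=(2\pi t)^{-1/2}e^{-y^2/2t}$ for $t$ in $\mathbb{H}=\{\re t>0\}$, and $\chi_U$ for the indicator of $U$. In proofs, $C$ and $c$ are positive constants independent of $L$.

\begin{definition}\label{admissible}
Let $X=[0,x_{\max}]$ or $X=[0,\infty)$. Throughout, the width $\sigma:X\to(0,\infty)$ is continuous, nondecreasing and nonconstant, and it is unbounded if $X$ is unbounded. Put $\tau=\sigma^2$, $\tau_0=\tau(0)$, $\tau_1=\sup\tau$ and $\rho(y|x)=p_{\tau(x)}(y-x)$ for $y\in\R$. The folding and its transpose are
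\[
Af(y)=\int_X\rho(y|x)f(x)\dd x,\qquad A^Tk(x)=\int_\R k(y)\rho(y|x)\dd y.
\]
\end{definition}

\begin{definition}
Let $q=\tau_0/\tau_1\in[0,1)$ and $\mathbf{K}(q)=\int_0^1((1-u^2)(1-q^2u^2))^{-1/2}\dd u$. The \textit{resolution coordinate} and its total length are
\begin{equation}\label{Z}
Z(x)=\frac1{\mathbf{K}(q)}\int_{\tau_0}^{\tau(x)}\frac{\dd t}{\sqrt{(t^2-\tau_0^2)(1-t^2/\tau_1^2)}},\qquad
\Lambda=\sup Z=\frac{\mathbf{K}(\sqrt{1-q^2})}{\mathbf{K}(q)}.
\end{equation}
On the half-line, $Z=\frac2\pi\operatorname{arccosh}(\tau/\tau_0)$ and $\Lambda=\infty$.
\end{definition}

\begin{remark}\label{conformal}
We shall use these standard facts on the Schwarz--Christoffel map.
\begin{enumerate}[(i)]
\item As a function of its upper limit, the normalized integral \eqref{Z} maps the upper half-plane conformally onto $(0,\Lambda)+i(0,2)$. It is continuous up to the real axis and sends the imaginary axis to the line $\im\zeta=1$. Let $\Theta$ be its inverse, continued by reflection. Then $\Theta(Z(x))=\tau(x)$, and $\Theta$ maps the strip $|\im\zeta|<1$ holomorphically onto $\mathbb{H}$. On the half-line, $\Theta(\zeta)=\tau_0\cosh(\pi\zeta/2)$.
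\item $\Theta$ is invariant under the group $\mathcal{G}$ of maps $\zeta\mapsto\pm\zeta+2j\Lambda$, $j\in\mathbb{Z}$ (only $\pm\zeta$ if $\Lambda=\infty$). By Schwarz reflection, a $\mathcal{G}$-invariant entire function which is real on $\R$ is a holomorphic function of $t=\Theta(\zeta)$ on $\re t>-\tau_0$.
\item The integrand in \eqref{Z} is bounded on $|\re t|\leq\tau_0/2$. So for each $\delta>0$ there is $\beta\in(0,\tau_0/2)$ such that every $t$ with $\re t\geq-\beta$ corresponds to $|\im\zeta|\leq1+\delta$.
\end{enumerate}
\end{remark}

\begin{definition}\label{calorimetric}
The width is \textit{calorimetric} if it is differentiable in the interior of $X$ and there is a holomorphic function $\gamma$ on $\mathbb{H}$ with $\gamma(\tau(x))=x$ on $X$.
\end{definition}

For such a width, $\tau$ and $Z$ are real analytic with positive derivative in the interior of $X$. Section~\ref{example} checks the condition for the usual parametrizations.

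\begin{definition}
Fix $B>0$, an integer $s\geq1$, and a nondegenerate compact interval $V$ in the interior of $X$, with midpoint $x_0$. Let $D\subset\mathbb{C}$ be the closed disc with diameter $V$. The class $\mathcal{F}_s$ consists of the pdfs on $X$ which are $C^s$ on $V$, with $|f^{(s)}|\leq B$ there. The class $\mathcal{F}_{\rm an}$ consists of the pdfs whose restriction to $V$ extends holomorphically to a neighborhood of $D$, with $|f|\leq B$ on $D$. Nothing is assumed outside $V$.

We observe independent samples $y_1,\dots,y_n$ from a pdf $g$ with $\|g-Af\|_{L^1}\leq\varepsilon$, where $\varepsilon\geq0$ is known. The minimax risk over a class $\mathcal{F}$ at $x\in V$ is
\[
R(x;\mathcal{F})=\inf_{\hat f}\ \sup_{f\in\mathcal{F}}\ \sup_g\ \mathbb{E}\,\big|\hat f(y_1,\dots,y_n)-f(x)\big|.
\]
Asymptotic statements on $R$ refer to $\Delta=\max(n^{-1/2},\varepsilon)\to0$, with $L=\log(1/\Delta)$.
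\end{definition}

\section{A linear unfolding method}\label{method}

Our estimator is $\hat f=\frac1n\sum_ik(y_i)$. We need a test function $k$, not too large, for which $A^Tk$ is concentrated at $x_0$.

\subsection{The test functions}

\begin{lemma}\label{sideways}
Let $\beta>0$ and $x_1\in X$. Let $\psi$ be holomorphic near $\{\re t\geq-\beta\}$ and real on the real axis, with $|\psi(t)|\leq M(1+|t|)^{-2}$ on this half-plane. Put
\[
m(\lambda)=\frac1{2\pi i}\int_{\re t=-\beta}e^{\lambda t}\psi(t)\dd t,\qquad
k(y)=\int_0^\infty m(\lambda)\cos\big(\sqrt{2\lambda}\,(y-x_1)\big)\dd\lambda.
\]
Then $k$ is real, $\|k\|_{L^\infty}+\|k\|_{L^2}\leq C_\beta M$, and
\begin{equation}\label{series}
\begin{aligned}
A^Tk(x)&=\int_0^\infty m(\lambda)e^{-\lambda\tau(x)}\cos\big(\sqrt{2\lambda}\,(x-x_1)\big)\dd\lambda\\
&=\sum_{j\geq0}\frac{2^j(x-x_1)^{2j}}{(2j)!}\,\psi^{(j)}(\tau(x)).
\end{aligned}
\end{equation}
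Moreover, for $0<\varrho\leq\tau_0$,
\begin{equation}\label{cauchy}
|A^Tk(x)-\psi(\tau(x))|\leq\big(e^{2(x-x_1)^2/\varrho}-1\big)\max_{|t-\tau(x)|\leq\varrho}|\psi(t)|.
\end{equation}
\end{lemma}

\begin{proof}
The function $m$ is real and $|m(\lambda)|\leq CMe^{-\beta\lambda}$. This bounds $\|k\|_{L^\infty}$. It also bounds $\|k\|_{L^2}$, by the substitution $\lambda=\xi^2/2$ and Plancherel's theorem. The first line of \eqref{series} is the formula for the Fourier transform of a Gaussian. Cauchy's formula gives $\psi(t)=\int_0^\infty m(\lambda)e^{-\lambda t}\dd\lambda$ on $\mathbb{H}$, so expanding the cosine gives the second line. Finally, \eqref{cauchy} follows from Cauchy's estimates and $j!/(2j)!\leq1/j!$.
\end{proof}

Let $\mathcal{B}$ be the space of real Schwartz functions $\kappa$ whose Fourier transform $\hat\kappa(\xi)=\int\kappa(u)e^{-i\xi u}\dd u$ has support in $(-1,1)$. Call a compact set $U$ in the interior of $X$ \textit{regular} if $|\tau(x)-\tau(x_1)|\asymp|x-x_1|$ uniformly for $x_1\in U$ and small $|x-x_1|$. A single point at which $\tau'$ exists and is positive is regular. So is a compact subset of an open interval on which $\tau'$ is continuous and positive.

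\begin{theorem}[Localization]\label{needle}
Let $U$ be regular and $\kappa\in\mathcal{B}$. There is $\delta>0$ and, for every sufficiently small $d>0$, there is $\eta>0$ with the following property. For all large $L$, all $x_1\in U$ and all real $\vartheta$ with $|\vartheta|\leq\eta L$, there is a real function $k$ such that:
\begin{enumerate}[(i)]
\item $\|k\|_{L^\infty}+\|k\|_{L^2}\leq e^{(1-\eta)L}$.
\item $|A^Tk(x)|\leq e^{-\eta L}$ for all $x\in X$ with $|x-x_1|\geq d$.
\item For $|x-x_1|\leq d$, $r=Z(x)-Z(x_1)$ and every $p\geq0$,
\[
\big|e^{\vartheta r}A^Tk(x)-e^{-2\delta Lr^2}\kappa(Lr)\big|\leq C_pL^{-1/2}(1+L|r|)^{-p}e^{-\delta Lr^2}.
\]
\end{enumerate}
The constants do not depend on $x_1$ or $\vartheta$.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1/10)$ such that $\hat\kappa$ vanishes for $|\xi|\geq1-10\delta$. We always take $\eta\leq\delta$. Put $\varphi(z)=\kappa(Lz)e^{-2\delta Lz^2-\vartheta z}$. By the Paley--Wiener theorem, for $z=u+iv$,
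\begin{equation}\label{pw}
|\varphi(z)|\leq C_p(1+L|z|)^{-p}\exp\big((1-10\delta)L|v|+2\delta L(v^2-u^2)-\vartheta u\big).
\end{equation}
Since $|\vartheta u|\leq\delta Lu^2+\eta^2L/(4\delta)$, this implies
\begin{equation}\label{pw2}
|\varphi(z)|\leq C\exp\Big(L\Big((1-7\delta)|v|+\frac{\eta^2}{4\delta}-\delta u^2\Big)\Big)\qquad(|v|\leq1+\delta).
\end{equation}
Define
\[
P(\zeta)=\sum_{S\in\mathcal{G}}\varphi\big(S\zeta-Z(x_1)\big),\qquad
\psi(t)=\Big(\frac{\tau(x_1)+\tau_0}{t+\tau_0}\Big)^2P(\zeta)\quad\text{for }t=\Theta(\zeta).
\]
By Remark~\ref{conformal}, $\psi$ is holomorphic on $\re t>-\tau_0$. With $\beta$ from that remark, \eqref{pw2} gives $|\psi(t)|\leq Ce^{(1-5\delta)L}(1+|t|)^{-2}$ on $\re t\geq-\beta$. Let $k$ be given by Lemma~\ref{sideways}. Then (i) holds.

We record another consequence of \eqref{pw2}.
\begin{quote}
$(*)$ Let $\theta>0$. If $\eta$ and $|\im\zeta|$ are small enough in terms of $\theta$ and $\delta$, then the terms of $P(\zeta)$ whose argument has $|u|\geq\theta$ add up to $O(e^{-\delta\theta^2L/2})$.
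\end{quote}
Also, $Z(U)$ is a compact subset of $(0,\Lambda)$, whereas $S\zeta\notin(0,\Lambda)$ for real $0\leq\zeta\leq\Lambda$ and $S\neq\mathrm{id}$. Hence there is $d_0>0$ such that
\begin{equation}\label{images}
|SZ(x)-Z(x_1)|\geq d_0\qquad(x\in X,\ x_1\in U,\ S\neq\mathrm{id}).
\end{equation}

We prove (ii). If $X$ is unbounded, then $|\re\zeta|\to\infty$ as $|\Theta(\zeta)|\to\infty$. By \eqref{pw2} there is a fixed $t_*>0$ such that $|P|\leq Ce^{-L}$ on $\re t\geq t_*$. Moving the contour in the definition of $m$ to $\re t=t_*$ gives $|m(\lambda)|\leq Ce^{-L}e^{\lambda t_*}$. The first line of \eqref{series} then gives $|A^Tk(x)|\leq Ce^{-L}$ whenever $\tau(x)\geq t_*+1$. So in all cases it remains to consider $x$ in a fixed compact set.

For such $x$ with $|x-x_1|\geq d$, monotonicity, regularity and \eqref{images} keep the whole orbit of $Z(x)$ at a distance at least $2\theta$ from $Z(x_1)$, where $\theta>0$ depends on $d$. For a sufficiently small fixed $\varrho$, each $t$ with $|t-\tau(x)|\leq\varrho$ has a preimage $\zeta$ as close to $Z(x)$ as we wish, uniformly in $x$. Then $(*)$ applies to all terms of $P(\zeta)$, and \eqref{cauchy} gives $|A^Tk(x)|\leq Ce^{-\delta\theta^2L/2}$. This proves (ii) for small $\eta$.

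We prove (iii). If $d$ is small and $|x-x_1|\leq d$, then $\tau(x)$ stays in a compact subset of $(\tau_0,\tau_1)$, near which $\Theta$ has a holomorphic inverse, and $|r|\asymp|x-x_1|$. For $x\neq x_1$, use \eqref{cauchy} with $\varrho=|x-x_1|/\sqrt L$. On that disc, $\zeta-Z(x_1)=r+O(|r|/\sqrt L)$. By \eqref{pw}, the term $S=\mathrm{id}$ is at most
\begin{equation}\label{main}
C_p(1+L|r|)^{-p}\exp\big(-2\delta Lr^2-\vartheta r+C\sqrt L\,|r|\big).
\end{equation}
By \eqref{images} and $(*)$, the other terms add up to $O(e^{-\delta d_0^2L/8})$. If $d$ is small in terms of $d_0$, this is at most a constant times $L^{-1}$ times \eqref{main}. The prefactor in \eqref{cauchy} satisfies
\[
e^{2\sqrt L|x-x_1|}-1\leq CL^{-1/2}(1+L|r|)\,e^{C\sqrt L|r|}.
\]
At $t=\tau(x)$ the rational factor in $\psi$ is $1+O(|r|)$, and $|r|\leq L^{-1}(1+L|r|)$. As $p$ is arbitrary, these estimates give
\[
|A^Tk(x)-\varphi(r)|\leq C_pL^{-1/2}(1+L|r|)^{-p}\exp\big(-2\delta Lr^2-\vartheta r+C\sqrt L\,|r|\big).
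\]
By continuity this also holds at $x=x_1$. Now (iii) follows from $C\sqrt L|r|\leq\delta Lr^2+C^2/(4\delta)$.
\end{proof}

\begin{remark}\label{injective}
Two consequences are worth noting.
\begin{enumerate}[(i)]
\item For $\vartheta=0$, the inequality $1-e^{-2\delta Lr^2}\leq L^{-1}(Lr)^2$ gives
\begin{equation}\label{plain}
|A^Tk(x)-\kappa(Lr)|\leq C_pL^{-1/2}(1+L|r|)^{-p}\qquad(|x-x_1|\leq d).
\end{equation}
\item If $\tau'>0$ almost everywhere, then $A$ is one-to-one on $L^1(X)$. Indeed, take $\int\kappa=1$ and $h\in L^1(X)$. By \eqref{plain} and part (ii) of the theorem, $LZ'(x_1)\int k\,Ah\to h(x_1)$ at every Lebesgue point $x_1$ of $h$ with $0<\tau'(x_1)<\infty$.
\end{enumerate}
\end{remark}

\subsection{Estimation of approximation error}

\begin{remark}\label{favard}
We recall the Bohr--Favard inequality and its dual form.
\begin{enumerate}[(i)]
\item Let $\Fav=\frac4\pi\sum_{j\geq0}(-1)^{j(s+1)}(2j+1)^{-s-1}$, so that $\mathcal{K}_1=\pi/2$. If a bounded real function $F$ has bounded $s$-th derivative and its distributional Fourier transform vanishes on $(-1,1)$, then $\|F\|_{L^\infty}\leq\Fav\|F^{(s)}\|_{L^\infty}$. Equality holds for the periodic function of mean zero with $F^{(s)}=\operatorname{sign}\sin$. See \cite{hormander}.
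\item For every $\theta>0$ there is $\kappa\in\mathcal{B}$ such that
\begin{equation}\label{dual}
\Big|\int\kappa\phi-\phi(0)\Big|\leq(\Fav+\theta)\|\phi^{(s)}\|_{L^\infty}
\end{equation}
for all $\phi\in C^s(\R)$ with bounded $s$-th derivative. To see this, take $\kappa_0\in\mathcal{B}$ with $\hat\kappa_0=1$ near $0$. All moments of the measure $\delta_0-\kappa_0$ vanish, so it has a rapidly decreasing $s$-th primitive $Q$. If $w\in L^\infty$ annihilates $\mathcal{B}$, then so does $Q\star w$, and $(Q\star w)^{(s)}=w$. By (i), $|Q\star w(0)|\leq\Fav\|w\|_{L^\infty}$. The Hahn--Banach theorem now gives $\kappa_1\in\mathcal{B}$ with $\|Q-\kappa_1\|_{L^1}\leq\Fav+\theta$. Since
\[
\phi-(\kappa_0+\kappa_1^{(s)})\star\phi=(Q-\kappa_1)\star\phi^{(s)},
\]
the function $\kappa(u)=(\kappa_0+\kappa_1^{(s)})(-u)$ satisfies \eqref{dual}.
\end{enumerate}
\end{remark}

\begin{theorem}[Approximation error]\label{approx}
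Suppose that $\tau'(x_0)$ exists and is positive.
\begin{enumerate}[(i)]
\item For every $\theta>0$ there is $\nu>0$ such that, for all large $L$, some $k$ with $\|k\|_{L^\infty}\leq e^{(1-\nu)L}$ satisfies
\[
\sup_{f\in\mathcal{F}_s}\Big|\int k\,Af-f(x_0)\Big|\leq(\Fav+2\theta)\,B\,(LZ'(x_0))^{-s}.
\]
\item If $\tau$ is $C^2$ near $x_0$, there is $\nu>0$ such that, for all large $L$, some $k$ with $\|k\|_{L^\infty}\leq e^{(1-\nu)L}$ satisfies
\[
\sup_{f\in\mathcal{F}_{\rm an}}\Big|\int k\,Af-f(x_0)\Big|\leq(1+B)e^{-\nu L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\omega=LZ'(x_0)$ and take $\kappa$ from \eqref{dual}. Applying \eqref{dual} to polynomials and integrating by parts, we get
\begin{equation}\label{moments}
\int u^i\kappa^{(j)}(u)\dd u=(-1)^jj!\,\delta_{ij}\qquad(0\leq i,j<s).
\end{equation}
Apply Theorem~\ref{needle} to each $\kappa^{(j)}$, $j<s$, with $U=\{x_0\}$, $\vartheta=0$ and a common $d\leq|V|/2$. Call the resulting functions $k_j$, let $\eta$ be the smallest of their exponents, and set
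\[
\Phi_j(u)=A^Tk_j(x_0+u/\omega)\,\chi_{[-\omega d,\omega d]}(u).
\]
For fixed $u$ we have $L(Z(x_0+u/\omega)-Z(x_0))\to u$, and this quantity is comparable to $u$ for $|u|\leq\omega d$. By \eqref{plain} and dominated convergence,
\[
\int(1+|u|)^s\,|\Phi_j-\kappa^{(j)}|\dd u\to0.
\]
In view of \eqref{moments}, there are coefficients $\alpha_0\to1$ and $\alpha_j\to0$ $(j\geq1)$ such that $\Phi=\sum_j\alpha_j\Phi_j$ satisfies $\int u^i\Phi\dd u=\delta_{i0}$ exactly for $i<s$. Put $k=\omega\sum_j\alpha_jk_j$. Its norm is as required, with $\nu=\eta/2$.

For $f\in\mathcal{F}_s$, extend $f|_V$ to $\R$ with the same bound on the $s$-th derivative. Let $\phi(u)$ be this extension at $x_0+u/\omega$, minus its Taylor polynomial of degree $s-1$ at $u=0$. Then $|\phi^{(s)}|\leq B\omega^{-s}$ and $|\phi(u)|\leq B\omega^{-s}|u|^s$. By Theorem~\ref{needle}(ii) and the moment conditions,
\[
\int k\,Af-f(x_0)=\int\Phi\phi+O(\omega e^{-\eta L})=\int\kappa\phi+o(\omega^{-s}),
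\]
uniformly in $f$. Now apply \eqref{dual}.

(ii) Shrinking $V$ enlarges the class, so we may assume that $Z$ is $C^2$ with $Z'>0$ near $V$. Consider the real functions $h\in L^1(X)$ whose restriction to $V$ extends holomorphically near $D$, with the norm $\|h\|_*=\|h\|_{L^1}+\max_D|h|$. We claim that for some $\nu>0$ and all large $L$,
\begin{equation}\label{holder}
|h(x_0)|\leq e^{-\nu L}\|h\|_*+e^{(1-\nu)L}\|Ah\|_{L^1}.
\end{equation}
Granting this, extend the functional $(h,Ah)\mapsto h(x_0)$ from the graph of $A$ to the product space by the Hahn--Banach theorem. Its second component is a function $k$ with $\|k\|_{L^\infty}\leq e^{(1-\nu)L}$ and $|h(x_0)-\int k\,Ah|\leq e^{-\nu L}\|h\|_*$. This proves (ii). (The step is standard in optimal recovery; compare \cite{donoho}.)

To prove \eqref{holder}, let $U$ be the middle third of $V$. Fix $\kappa\in\mathcal{B}$ with $\int\kappa=1$, and fix $\delta$, $d\leq|V|/3$ and $\eta$ as in Theorem~\ref{needle}. Put $M=\mu L$, where $\mu>0$ will be chosen small; the constants below do not depend on $\mu$. Let $c_1=\inf_{V\setminus U}(Z-Z(x_0))^2>0$. We shall take $\nu<\min(\eta,c_1\mu)$, so we may assume that $\|h\|_*=1$ and $|h(x_0)|>e^{-c_1M}$.

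Let $x_1$ maximize $|h(x)|e^{-M(Z(x)-Z(x_0))^2}$ on $V$. Then $x_1\in U$ and $|h(x_1)|\geq|h(x_0)|$. Put
\[
\vartheta=2M(Z(x_1)-Z(x_0)),\qquad r=Z(x)-Z(x_1),\qquad G(x)=e^{-\vartheta r}\frac{h(x)}{h(x_1)}.
\]
Maximality gives $|G|\leq e^{Mr^2}$ on $V$. Since $r=Z'(x_1)(x-x_1)+O((x-x_1)^2)$, for a large constant $C_1$ the holomorphic function
\[
\tilde G(z)=\frac{h(z)}{h(x_1)}\exp\big(-\vartheta Z'(x_1)(z-x_1)-C_1M(z-x_1)^2\big)
\]
is bounded by $1$ on the real diameter of the disc $|z-x_1|\leq d$. On the whole disc it is bounded by $e^{CM}$. The two-constants theorem, applied on the two half-discs, gives $|\tilde G(z)|\leq e^{CM|\im z|}$ for $|z-x_1|\leq d/2$. Cauchy's estimate with radius $1/M$ then gives $|\tilde G'(x)|\leq CM$ for real $|x-x_1|\leq d/4$. As $\tilde G(x_1)=1$, it follows that $|\tilde G(x)-1|\leq CM|r|$ on the whole real diameter. Since $G=\tilde G\,e^{O(Mr^2)}$, we obtain
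\[
|G(x)-1|\leq CM|r|\,e^{CMr^2}\qquad(|x-x_1|\leq d).
\]
Take $\mu$ so small that $C\mu\leq\delta$ and $|\vartheta|\leq\eta L$, and let $k_1$ be the function of Theorem~\ref{needle} for these $x_1$ and $\vartheta$. Part (iii) of that theorem gives, uniformly in $h$,
\[
\frac{LZ'(x_1)}{h(x_1)}\int_{|x-x_1|\leq d}h\,A^Tk_1\dd x
=LZ'(x_1)\int_{|x-x_1|\leq d}G\,e^{\vartheta r}A^Tk_1\dd x=1+o(1)+O(\mu).
\]
Here we used $L\int M|r|(1+L|r|)^{-3}\dd x\leq C\mu$. Fix $\mu$ so that the right side is at least $1/2$ for large $L$. Parts (i) and (ii) of the theorem now give
\[
|h(x_0)|\leq|h(x_1)|\leq CL\big(e^{(1-\eta)L}\|Ah\|_{L^1}+e^{-\eta L}\big),
\]
and \eqref{holder} follows.
\end{proof}

\subsection{Estimation of statistical and systematic error}

\begin{theorem}[Total error]\label{total}
If $\tau'(x_0)$ exists and is positive, then
\[
R(x_0;\mathcal{F}_s)\leq(1+o(1))\,\Fav B\,(LZ'(x_0))^{-s}.
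\]
If in addition $\tau$ is $C^2$ near $x_0$, then $R(x_0;\mathcal{F}_{\rm an})=O(\Delta^\nu)$ for some $\nu>0$. Both bounds are attained by linear estimators.
\end{theorem}

\begin{proof}
Use $\hat f=\frac1n\sum_ik(y_i)$ with $k$ from Theorem~\ref{approx}. Its standard deviation is at most $n^{-1/2}\|k\|_{L^\infty}$. Its systematic error $|\int k\,(g-Af)|$ is at most $\varepsilon\|k\|_{L^\infty}$. Each of these is at most $\Delta e^{(1-\nu)L}=\Delta^\nu$. Add the approximation error and, for the first assertion, let $\theta\to0$ sufficiently slowly.
\end{proof}

\section{Optimality of the method}\label{lower}

\begin{remark}\label{twopoint}
We use Le Cam's two-point argument. Suppose that $f_\pm\in\mathcal{F}$ satisfy
\[
|Af_+-Af_-|\leq o(\Delta)\,Af_-\ \text{ uniformly on }\R,\qquad\text{or}\qquad\|Af_+-Af_-\|_{L^1}=o(\Delta^2).
\]
Then $R(x;\mathcal{F})\geq(\frac12-o(1))|f_+(x)-f_-(x)|$. Indeed, if $\Delta=\varepsilon$, then $g=Af_+$ is allowed under both pdfs. If $\Delta=n^{-1/2}$, then the $\chi^2$ divergence or the $L^1$ distance of $Af_\pm$ is $o(1/n)$, so the total variation distance $e_n$ of the two sample laws tends to zero. The sum of the two risks of any estimator is at least $(1-e_n)|f_+(x)-f_-(x)|$.
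\end{remark}

\begin{lemma}\label{rank}
Let $X$ be bounded and $0<\delta<1/2$. For every integer $M\geq1$ there is a real kernel $\rho_M$ of rank at most $2M$ such that
\[
\sup_{x\in X}\|\rho(\cdot|x)-\rho_M(\cdot|x)\|_{L^1\cap L^2}\leq C_\delta\,e^{-(1-2\delta)\pi M/\Lambda}.
\]
If the width is calorimetric, rank $M$ suffices.
\end{lemma}

\begin{proof}
Let $F:\mathbb{H}\to L^1(\R)\cap L^2(\R)$ be holomorphic and real on $[\tau_0,\tau_1]$. Then $F\circ\Theta$ is even, $2\Lambda$-periodic and holomorphic on $|\im\zeta|<1$. Hence
\[
F(\Theta(\zeta))=\sum_{j\geq0}F_j\cos(\pi j\zeta/\Lambda),\qquad\|F_j\|\leq Ce^{-(1-\delta)\pi j/\Lambda},
\]
with real $F_j$. Each cosine is a holomorphic function of $t$ by Remark~\ref{conformal}. Keeping the terms $j<M$ leaves an error at most $Ce^{-(1-2\delta)\pi M/\Lambda}$ on $\Theta(\{|\im\zeta|<\delta\})$, which is a complex neighborhood of $[\tau_0,\tau_1]$.

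In the calorimetric case, apply this to $F(t)=p_t(\cdot-\gamma(t))$ and set $t=\tau(x)$. In general, Taylor's formula and the heat equation give
\[
p_t(y-x)=\sum_{j\geq0}2^j\Big(\frac{x^{2j}}{(2j)!}\,\partial_t^jp_t(y)-\frac{x^{2j+1}}{(2j+1)!}\,\partial_t^jp_t'(y)\Big).
\]
Replace $p_t$ and $p_t'$ on the right by their truncated cosine series and set $t=\tau(x)$. As a function of $y$, the result lies in a fixed space of dimension at most $2M$. Cauchy's estimates with a fixed radius bound the error, as in \eqref{cauchy}.
\end{proof}

\begin{theorem}[Resolution limit]\label{optimal}
\leavevmode
\begin{enumerate}[(i)]
\item If $X=[0,\infty)$ and the width is calorimetric, then
\[
R(x_0;\mathcal{F}_s)=(1+o(1))\,\Fav B\left(\frac{4L}{\pi}\,\frac{\sigma(x_0)\sigma'(x_0)}{\sqrt{\sigma(x_0)^4-\sigma(0)^4}}\right)^{-s}.
\]
\item For every width in Definition~\ref{admissible} and every nondegenerate interval $U\subset V$, there is $c>0$ such that $\sup_{x\in U}R(x;\mathcal{F}_s)\geq cL^{-s}$ for large $L$.
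\end{enumerate}
\end{theorem}

\begin{proof}
(i) The expression in parentheses is $LZ'(x_0)$, so the upper bound is Theorem~\ref{total}. For the lower bound, fix $\delta\in(0,1/6)$ and put $M=(1+3\delta)L$. Then
\begin{equation}\label{small}
e^{-(1-2\delta)M}=o(\Delta).
\end{equation}
A Fej\'er mean of a translate of the extremal function in Remark~\ref{favard}(i) gives a real $2\pi$-periodic trigonometric polynomial $E$ with mean zero, $|E^{(s)}|\leq1$ and $E(0)\geq\Fav-\delta$. Let $\zeta_0=Z(x_0)$. Choose $\ell\geq\delta^{-1/2}$ so large that $I=[\zeta_0-\ell,\zeta_0+\ell]$ contains $\pm Z(V)$ in its interior. Put
\[
H(\zeta)=\chi_I(\zeta)\,E(M(\zeta-\zeta_0))\,e^{-\delta M(\zeta-\zeta_0)^2},\qquad
h=\big(H(Z)+H(-Z)\big)Z'.
\]
The norms $\|h\|_{L^1(X)}$ and $\max_V|h|$ stay bounded. On $V$, the term $H(-Z)$ and its derivatives are exponentially small, and each derivative of the Gaussian factor costs only $O(\sqrt M)$. Thus, on $V$,
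\[
h^{(s)}=M^s(Z')^{s+1}E^{(s)}(M(Z-\zeta_0))\,e^{-\delta M(Z-\zeta_0)^2}+O(M^{s-1/2}).
\]
Let $\alpha=B/((1+\delta)M^sZ'(x_0)^{s+1})$. Since the Gaussian factor concentrates at $x_0$, for large $L$ we have
\begin{equation}\label{size}
\max_V|\alpha h^{(s)}|\leq B,\qquad
\alpha h(x_0)\geq(1-o(1))\frac{(\Fav-\delta)B}{(1+\delta)(MZ'(x_0))^s}.
\end{equation}

Since $\Theta$ is even, the substitution $\zeta=Z(x)$ gives
\[
Ah(y)=\int_IH(\zeta)\,p_{\Theta(\zeta)}\big(y-\gamma(\Theta(\zeta))\big)\dd\zeta.
\]
The last factor is holomorphic on $|\im\zeta|<1$. On the compact rectangle $\re\zeta\in I$, $|\im\zeta|\leq1-\delta$ it is bounded by $Ce^{-c_0y^2}$ for some $c_0>0$. Expand $E$ into its finitely many exponentials $e^{ijM(\zeta-\zeta_0)}$, $j\neq0$. For $j>0$, replace $I$ by the other three sides of the upper half of the rectangle. For $j<0$, use the lower half. On the horizontal side, the exponential times the Gaussian factor is at most $e^{-(1-\delta)M+\delta M}$. On the vertical sides it is at most $e^{-\delta M\ell^2+\delta M}\leq e^{-(1-\delta)M}$. By \eqref{small},
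\begin{equation}\label{hidden}
|Ah(y)|\leq o(\Delta)\,e^{-c_0y^2},\qquad\int h=\int Ah=o(\Delta).
\end{equation}

Choose a unit interval $J\subset X\setminus V$ on which $\tau\geq1/c_0$. Then $A\chi_J(y)\geq ce^{-c_0y^2}$. Define
\[
f_\pm=\frac{\chi_V}{2|V|}+\alpha|h|\chi_{X\setminus V}\pm\alpha h+m_\pm\chi_J,
\]
where the constants $m_\pm$ make the integrals equal to one. As $\alpha\to0$, we have $m_\pm\to1/2$, and \eqref{size} shows that $f_\pm\in\mathcal{F}_s$ for large $L$. By \eqref{hidden}, $m_+-m_-=o(\Delta)$ and
\[
|Af_+-Af_-|\leq o(\Delta)\,A\chi_J\leq o(\Delta)\,Af_-.
\]
Remark~\ref{twopoint} gives $R(x_0;\mathcal{F}_s)\geq(1-o(1))\,\alpha h(x_0)$. Use \eqref{size} and let $\delta\to0$.

(ii) Apply Lemma~\ref{rank} on a bounded range which contains $V$ and on which $\tau$ is not constant. Place in $U$ a family of $2M+2$ disjoint translates of a smooth bump, of width $\asymp M^{-1}$ and height $\asymp M^{-s}$, with $s$-th derivative bounded by $B$. Some nontrivial linear combination $h$ of them has integral zero and is annihilated by $\rho_M$, since these are at most $2M+1$ linear conditions. Normalize its largest coefficient to have modulus one. Then $|h^{(s)}|\leq B$, $\max_U|h|\asymp M^{-s}$ and $\|Ah\|_{L^1}\leq Ce^{-cM}$. The last quantity is at most $\Delta^3$ for a suitable $M\asymp L$. Apply Remark~\ref{twopoint} to $\chi_V/|V|\pm h$.
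\end{proof}

The next result shows that the rates of Theorem~\ref{total} come from the slope of $\sigma$. The restriction on the support does not produce them by itself.

\begin{theorem}[Locally constant width]\label{flat}
If $\sigma$ is constant on a neighborhood of $V$, then for large $L$,
\[
R(x_0;\mathcal{F}_s)\geq c\Big(\frac{\log L}{L}\Big)^s,\qquad
R(x_0;\mathcal{F}_{\rm an})\geq e^{-CL/\log L}=\Delta^{o(1)}.
\]
\end{theorem}

\begin{proof}
Let $\tau=t$ on an interval $W=[x_0-w,x_0+w]$ whose interior contains $V$. Put $h(x)=P_M((x-x_0)/w)\chi_W(x)$, where $P_M$ is the Legendre polynomial of even degree $M$. The function $h$ is orthogonal to all polynomials of degree less than $M$. Taylor's formula and the Hermite bound $\|p_t^{(M)}\|_{L^1}\leq t^{-M/2}\sqrt{M!}$ give $\|Ah\|_{L^1}\leq C^M/\sqrt{M!}$. This is at most $\Delta^3$ for a suitable $M\asymp L/\log L$.

The classical estimates for Legendre polynomials give $|h|\leq1$ on $W$, $|h(x_0)|\geq cM^{-1/2}$ and $|h^{(s)}|\leq CM^{s-1/2}$ on $V$. They also bound the extension of $h$ to $D$ by $3^M$. Let $f_0$ be a pdf equal to a small positive constant on $W$. Apply Remark~\ref{twopoint} to $f_0\pm cM^{1/2-s}h$ and to $f_0\pm c\,3^{-M}h$, respectively.
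\end{proof}

\begin{remark}
The proofs also cover two related models.
\begin{enumerate}[(i)]
\item Theorem~\ref{optimal}(i) remains true for relative systematic errors $|g-Af|\leq\varepsilon Af$, the kind used in the example of \cite{laszlo}. This model is contained in ours, and the pair $f_\pm$ is close in the relative sense.
\item Theorem~\ref{optimal}(i) also remains true if $\sigma(0)=0$ and $\sigma>0$ elsewhere. For the upper bound, add independent Gaussian noise of variance $t$ to the data, apply Theorem~\ref{total} to $\tau+t$, and let $t\to0$. For the lower bound, use $Z=\frac2\pi\log\tau$ and $\Theta(\zeta)=e^{\pi\zeta/2}$, and omit the term $H(-Z)$. In particular, we obtain the exact constant on $\mathcal{F}_s$ for the variance--mean mixture $\tau(x)=bx$ of \cite{bs}.
\end{enumerate}
\end{remark}

\section{The case of a bounded range}\label{bounded}

If $X$ is bounded, then $A:L^2(X)\to L^2(\R)$ is a Hilbert--Schmidt operator. Let $s_1\geq s_2\geq\dots$ be its singular values, and let $\mathcal{N}(L)=\#\{j:s_j\geq e^{-L}\}$. This is the number of independent modes which are visible at noise level $e^{-L}$.

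\begin{theorem}[Number of modes]\label{weyl}
Let $X$ be bounded, and let $\tau'$ be continuous and positive in its interior. Then
\[
\frac\Lambda\pi\leq\liminf_{L\to\infty}\frac{\mathcal{N}(L)}L\leq\limsup_{L\to\infty}\frac{\mathcal{N}(L)}L\leq\frac{2\Lambda}\pi.
\]
If the width is calorimetric, then $\mathcal{N}(L)\sim\Lambda L/\pi$. Equivalently,
\[
\lim_{j\to\infty}\frac1j\log\frac1{s_j}=\frac{\pi\,\mathbf{K}(q)}{\mathbf{K}(\sqrt{1-q^2})},\qquad q=\frac{\sigma(0)^2}{\sigma(x_{\max})^2}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{rank} bounds $s_{2M+1}$, and in the calorimetric case $s_{M+1}$, by $C_\delta e^{-(1-2\delta)\pi M/\Lambda}$. This proves both upper bounds on $\mathcal{N}$.

For the lower bound, fix $\ell>\pi$. Take a real even $w\in C_c^\infty(-1,1)$ which is positive on $[-\pi/\ell,\pi/\ell]$, and define $\kappa\in\mathcal{B}$ by
\[
\hat\kappa(\xi)=\sqrt\ell\,w(\xi)\Big(\sum_{j\in\mathbb{Z}}w(\xi+2\pi j/\ell)^2\Big)^{-1/2}.
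\]
The translates $\kappa(\cdot-j\ell)$ are orthonormal. Fix a compact interval $U$ in the interior of $X$. Choose $J\geq L|Z(U)|/\ell$ points $x_j\in U$ whose images $Z(x_j)$ have spacing $\ell/L$. Let $k_j$ be the functions of Theorem~\ref{needle} at these points, with $\vartheta=0$, and let $U'$ be the $d$-neighborhood of $U$. By \eqref{plain} and Theorem~\ref{needle}(ii), on $U'$,
\[
\sqrt L\,A^Tk_j=\sqrt L\,\kappa\big(L(Z-Z(x_j))\big)+O\big((1+L|Z-Z(x_j)|)^{-2}\big).
\]
The Gram matrix of these functions in $L^2(U',\mathrm{d}Z)$ therefore has entries $\delta_{ij}+O(L^{-1/2}(1+|i-j|)^{-2})$. By Schur's test, its distance from the identity in operator norm tends to zero. Since $Z'$ is bounded on $U'$, every $k=\sqrt L\sum_j\alpha_jk_j$ satisfies
\[
\|A^Tk\|_{L^2(X)}\geq c\|\alpha\|_{\ell^2},\qquad\|k\|_{L^2}\leq CLe^{(1-\eta)L}\|\alpha\|_{\ell^2}.
\]
The min-max principle gives $s_J\geq e^{-L}$ for large $L$. Finally, let $\ell\to\pi$ and let $U$ exhaust the interior of $X$.
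\end{proof}

\begin{remark}
These results apply to the iteration of \cite{laszlo}. Its $N$-th iterate on exact data is $f_N=S_Nf$, where
\[
S_N=I-(I-K_\rho^{-1}A^TA)^{N+1},\qquad K_\rho=\sup_{x\in X}A^TA\chi_X(x)\geq s_1^2.
\]
Let $X$ be bounded and the width calorimetric.
\begin{enumerate}[(i)]
\item By Remark~\ref{injective}(ii), the kernel term in the convergence theorem of \cite{laszlo} vanishes. Thus $f_N\to f$ in $L^2$ for every $f\in L^2(X)$.
\item The effective number of restored modes is
\[
\operatorname{tr}S_N=\sum_j\Big(1-(1-s_j^2/K_\rho)^{N+1}\Big)\sim\frac\Lambda{2\pi}\log N.
\]
Indeed, for each $\theta>0$ the terms with $j\leq(1-\theta)\frac\Lambda{2\pi}\log N$ tend uniformly to one. The terms with $j\geq(1+\theta)\frac\Lambda{2\pi}\log N$ are at most $(N+1)s_j^2/K_\rho$, and their sum tends to zero.
\end{enumerate}
\end{remark}

\section{Numerical example}\label{example}

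For \eqref{calo} with $a,b>0$ and $c\geq0$, the inverse of $\tau$ is
\[
\gamma(t)=\Bigg(\frac{2(\sqrt t-a)}{\sqrt b+\sqrt{b-4ac+4c\sqrt t}}\Bigg)^2.
\]
This is holomorphic on $\mathbb{H}$ when $b\geq4ac$, so the width is then calorimetric. For the quadrature form $\tau(x)=a^2+bx+c^2x^2$, the inverse is $2(t-a^2)/(b+\sqrt{b^2-4a^2c^2+4c^2t})$, and $b\geq2ac$ suffices.

The example of \cite{laszlo} has $a=0.150$ GeV, $b=0.7174$ GeV and $c=0.074$, so it is calorimetric. On the half-line, $Z'(1\,\mathrm{GeV})\approx0.59\,\mathrm{GeV}^{-1}$. Without systematic error, the best possible error at $1$ GeV for spectra with $|f'|\leq B$ near that point is therefore asymptotic to $5.3\,\mathrm{GeV}\cdot B/\log n$, with the constant rounded. The input spectrum of that example is analytic near each positive energy, so it can be recovered there at a power rate in $n$.

On the range $[0,10\,\mathrm{GeV}]$ one finds $\Lambda\approx4.92$. The singular values decay with exponential rate about $0.64$, and each tenfold increase in the number of iterations restores, on average, about $1.8$ further modes. These are values of asymptotic constants. We do not claim that the asymptotics are accurate at the $10^4$ events used in \cite{laszlo}.

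\section{Concluding remarks}\label{end}

A positive slope of the width makes Gaussian unfolding less ill-posed than Gaussian deconvolution. For calorimetric widths on the half-line we found the minimax error exactly to leading order, with statistical and systematic errors treated together, and showed that a linear method attains it. On a bounded range we found the exact growth rate of the number of visible modes.

Several questions remain. Without the holomorphy condition, our lower bound on the risk gives only its order, and the bounds on the number of modes differ by a factor of two. On a bounded range we do not claim that the constant in Theorem~\ref{total} is sharp. We have not determined the best exponent for analytic spectra, nor whether the iteration of \cite{laszlo} itself attains the rate $L^{-s}$.

\end{document}
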